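\documentclass[11pt]{article}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newcommand{\bs}{\boldsymbol}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\bs{\varepsilon}}
\newcommand{\yh}{\hat{\bs{y}}}
\DeclareMathOperator{\cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Unbounded Degrees of Freedom: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Janson, Fithian and Hastie showed that least squares over any closed
non-convex subset of $\R^n$ has effective degrees of freedom tending to
infinity, at a suitable true mean, as the noise level $\sigma$ tends to zero.
Their argument obtains the mean from the Motzkin--Bunt theorem and then tracks
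the projections of two cones. We give a short, self-contained proof that needs
neither step. The mean is a minimizer of an explicit function, and the
conclusion follows by taking expectations in one chain of inequalities. The
proof gives a lower bound $c/\sigma$ at every noise level, for any mean-zero
errors with a nonsingular covariance matrix. The Motzkin--Bunt theorem comes
out as a corollary.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a response $\bs y=\bs\mu+\sigma\eps$ in $\R^n$ is fitted by least
squares over a closed set $\M$, so that the fit $\yh$ is a point of $\M$
nearest to $\bs y$. Following \citet{Efron1986}, the effective degrees of
freedom (DF) of this procedure is
\begin{equation}\label{eq:def}
\DF(\bs\mu,\sigma^2)=\frac1{\sigma^2}\sum_{i=1}^n\cov(y_i,\hat y_i).
\end{equation}
When $\M$ is a linear subspace and $\eps$ has identity covariance, this is the
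dimension of $\M$.

A two-point model shows how different the non-convex case is. Take $n=1$,
$\M=\{-1,1\}$ and $\mu=0$. The fit is the sign of the noise, however small
$\sigma$ may be, and so $\DF=\E|\varepsilon|/\sigma$. The main theorem of
\citet{JFH} says that every closed non-convex $\M$ has such a bad mean: a
point $\bs\mu^*$ with $\DF(\bs\mu^*,\sigma^2)\to\infty$ as $\sigma\to0$. Our
purpose is to prove this more simply. The theorem is stated in
Section~\ref{sec:geom}, and its entire proof consists of
Section~\ref{sec:prelim} and the three paragraphs of Appendix~A.

\subsection{The Original Argument}

The only earlier proof we know is that of \citet{JFH}; we refer throughout to
their arXiv version, where the result is Theorem~2. It begins with the
Motzkin--Bunt theorem \citep{Bunt1934,Motzkin1935,Kritikos1938}: if
$\M\subset\R^n$ is closed and non-convex, then some point has at least two
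nearest points in $\M$. The mean is placed there, and a narrow truncated cone
is aimed at each of two nearest points. The argument then separates the
projections of the two cones, uses positivity properties of the covariance to
discard the other directions and the rest of the sample space, and removes the
truncation in the limit $\sigma\to0$.

\subsection{Related Work and Borrowed Tools}

\citet{Kaufman2014} study the DF under convex constraints. For discontinuous
fits with Gaussian errors, \citet{Tibshirani2015} and \citet{Mikkelsen2018}
extend Stein's formula. Closest to our approach are \citet{Hansen2014}, who
treat an arbitrary closed $\M$ with Gaussian errors. They view the fit as a
subgradient of a convex function $\rho$, and use the distributional second
derivatives of $\rho$ to split the DF into an expected divergence and a
nonnegative singular term. We use the same function, but only compare its
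values at two points.

Both of our tools are classical. The function $\rho$ goes back to
\citet{Asplund1969}, and it underlies the proofs of the Motzkin--Bunt theorem
by convex duality \citep[see][Section~3]{Aragon2013}. Adding a small multiple
of the norm to force a minimum to exist is the elementary finite-dimensional
form of the variational principle of \citet{Ekeland1974}; see
\citet[Section~2.1]{Borwein2006}. Our contribution is the observation that the
resulting minimizer bounds the DF directly, with no need to find two nearest
points. Everything we use about these tools is proved below.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\M\subset\R^n$ is nonempty and closed, $\sigma>0$, and $\eps$ has
mean zero and a finite, nonsingular covariance matrix. Write $\|\cdot\|$ for
the Euclidean norm, $d(\bs v)$ for the distance from $\bs v$ to $\M$, and
$\Pi(\bs v)$ for the nonempty compact set of points of $\M$ at that distance.
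The fit $\yh\in\Pi(\bs y)$ may break ties by any measurable rule.

For a fixed $\bs x_0\in\M$ we have $\|\bs y-\yh\|\le\|\bs y-\bs x_0\|$, so
$\|\yh\|\le2\|\bs y\|+\|\bs x_0\|$ and the covariances in~\eqref{eq:def} exist.
Since $\E[\eps]=\bs0$,
\begin{equation}\label{eq:df}
\sigma\,\DF(\bs\mu,\sigma^2)=\E[\eps^T\yh].
\end{equation}
Asplund's function is
\begin{equation}\label{eq:rho}
\rho(\bs v)=\tfrac12\|\bs v\|^2-\tfrac12d(\bs v)^2
=\max_{\bs x\in\M}\left\{\bs v^T\bs x-\tfrac12\|\bs x\|^2\right\}.
\end{equation}
The first expression shows that $\rho$ is continuous. The second comes from
expanding $\|\bs v-\bs x\|^2$, and its maximizers are the points of
$\Pi(\bs v)$. The following is the familiar subgradient inequality for $\rho$,
written in both directions.

\begin{lemma}\label{lem}
If $\bs y=\bs\mu+\sigma\eps$ and $\bs x\in\Pi(\bs\mu)$, then
\[
\eps^T\yh\;\ge\;\frac{\rho(\bs y)-\rho(\bs\mu)}{\sigma}\;\ge\;\eps^T\bs x.
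\]
\end{lemma}

\begin{proof}
By~\eqref{eq:rho},
\begin{align*}
\rho(\bs\mu)&\ge\bs\mu^T\yh-\tfrac12\|\yh\|^2=\rho(\bs y)-\sigma\eps^T\yh,\\
\rho(\bs y)&\ge\bs y^T\bs x-\tfrac12\|\bs x\|^2=\rho(\bs\mu)+\sigma\eps^T\bs x.
\qedhere
\end{align*}
\end{proof}

\section{Examples}\label{sec:ex}

Two examples show the rate $1/\sigma$ in cases where a bad mean can be found
by inspection. Neither is needed for the proof.

\subsection{Best Subset Example}

The running example of \citet{JFH} takes $\M$ to be the union of the two
coordinate axes in $\R^2$, with $\bs\mu=(A,A)^T$ for $A>0$ and standard
Gaussian $\eps$. Applying Lemma~\ref{lem} to each of the nearest points
$(A,0)^T$ and $(0,A)^T$ gives
$\eps^T\yh\ge A\max(\varepsilon_1,\varepsilon_2)$, and hence
\[
\DF(\bs\mu,\sigma^2)\ge\frac A\sigma\,\E[\max(\varepsilon_1,\varepsilon_2)]
=\frac{A}{\sigma\sqrt\pi}.
\]
Their asymptotic value for $\sigma=1$ and $A\to\infty$, about $0.5642A$, is
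therefore a lower bound for every $A$.

\subsection{Sphere Example}

If $\M$ is the unit sphere and $\bs\mu=\bs0$, then $\eps^T\yh=\|\eps\|$ and
$\DF=\E\|\eps\|/\sigma$. \citet[Example~3]{Hansen2014} show that their singular
term vanishes for this set when $n\ge2$. That term alone thus cannot account
for unbounded DF in general.

\section{Geometric Picture}\label{sec:geom}

By~\eqref{eq:rho}, the graph of $\rho$ is the upper envelope of a family of
planes, one with slope $\bs x$ for each $\bs x\in\M$. In the two-point model,
$\rho(v)=|v|-\frac12$ is a V-shaped valley, and the bad mean lies at its
bottom.

Any closed non-convex set produces a similar valley once the origin is moved
into a gap between two of its points. The planes belonging to these two points
tilt in opposite directions, so $\rho$ is bounded below. Yet no plane in the
family is nearly horizontal, because $\M$ stays away from the origin. Now start
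at a lowest point of $\rho$ and take the step $\sigma\eps$. If the step goes up
the plane that touches the graph there, then $\rho$ rises at least as much as
that plane does. If it goes down the plane, $\rho$ still cannot fall. The
average rise is thus at least a constant times $\sigma$, which
Lemma~\ref{lem} converts into a DF of at least a constant over $\sigma$. To
guarantee that a lowest point exists, we add a small multiple of the norm to
$\rho$.

\begin{theorem}[\citealp{JFH}, in non-asymptotic form]\label{thm:main}
Let $\M\subset\R^n$ be closed and non-convex, and let $\eps$ have mean zero and
a finite, nonsingular covariance matrix. There are $\bs\mu^*\in\R^n$ and $c>0$
such that least squares over $\M$, with any measurable rule for ties, satisfies
\[
\DF(\bs\mu^*,\sigma^2)\ge\frac c\sigma\qquad\text{for all }\sigma>0.
\]
In particular, $\DF(\bs\mu^*,\sigma^2)\to\infty$ as $\sigma^2\to0$.
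\end{theorem}

\begin{proof}
See Appendix~A.
\end{proof}

\begin{remark}
\citet{JFH} take the $\varepsilon_i$ to be i.i.d.\ with mean zero, finite
variance, and support on an open neighborhood of $0$. The covariance matrix is
then $\tau^2I$ with $\tau^2>0$, so Theorem~\ref{thm:main} contains their
theorem. Normalizing~\eqref{eq:def} by $\sigma^2\tau^2$ instead of $\sigma^2$
would only change $c$.
\end{remark}

The original argument starts from an arbitrary mean with two nearest points.
Lemma~\ref{lem} covers all of these means too, and identifies the leading
constant. This complement plays no part in the proof of
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:limit}
In the setting of Section~\ref{sec:prelim}, fix $\bs\mu\in\R^n$ and let
$w(\bs\mu)=\E\big[\max_{\bs x\in\Pi(\bs\mu)}\eps^T\bs x\big]$. Then
\[
\sigma\,\DF(\bs\mu,\sigma^2)\ge w(\bs\mu)\ \text{ for all }\sigma>0,
\qquad
\lim_{\sigma\to0}\sigma\,\DF(\bs\mu,\sigma^2)=w(\bs\mu).
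\]
Moreover, $w(\bs\mu)>0$ if and only if $\bs\mu$ has more than one nearest point
in $\M$.
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

\section{Discussion}

Unbounded DF follows from two optimality properties: that of the least squares
fit, and that of the chosen mean. Both give inequalities valid for every
realization of the noise. This is why the proof needs no cones, no partition of
the sample space and no limiting argument, and why the errors need not be
independent, symmetric or continuously distributed.

The work of the Motzkin--Bunt theorem is done by a single minimization. Indeed,
with Gaussian errors, say, Theorems~\ref{thm:main} and~\ref{thm:limit} together
give $w(\bs\mu^*)\ge c>0$, so $\bs\mu^*$ has more than one nearest point. The
result from which the original proof starts is thus a consequence of the
present one. Theorem~\ref{thm:limit} also shows that the rate $1/\sigma$ cannot
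be improved at any fixed mean.

\section{Appendix A}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\M$ is not convex, some point outside $\M$ lies on a segment joining two
points $\bs a,\bs b\in\M$. Translating $\M$, the mean and the fit together does
not change the DF, so take that point to be the origin. Write $s_+=\max(s,0)$.
As $\eps$ has mean zero and nonsingular covariance,
$\bs x\mapsto\E[(\eps^T\bs x)_+]=\frac12\E|\eps^T\bs x|$ is a norm on $\R^n$.
The closed set $\M$ omits the origin, so
\[
c=\tfrac12\inf_{\bs x\in\M}\E[(\eps^T\bs x)_+]>0.
\]
Put $\delta=c/\E\|\eps\|$.

For every $\bs v$, one of $\bs v^T\bs a$ and $\bs v^T\bs b$ is nonnegative,
so~\eqref{eq:rho} gives
$\rho(\bs v)\ge-\frac12\max(\|\bs a\|^2,\|\bs b\|^2)$. The continuous function
$\rho(\bs v)+\delta\|\bs v\|$ therefore tends to infinity with $\|\bs v\|$, and
has a minimizer $\bs\mu^*$. For $\bs y=\bs\mu^*+\sigma\eps$, minimality gives
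\[
\rho(\bs y)-\rho(\bs\mu^*)\ge\delta\big(\|\bs\mu^*\|-\|\bs y\|\big)
\ge-\delta\sigma\|\eps\|.
\]

Fix any $\bs x\in\Pi(\bs\mu^*)$. By the last display and Lemma~\ref{lem},
\[
\eps^T\yh\;\ge\;\frac{\rho(\bs y)-\rho(\bs\mu^*)}{\sigma}
\;\ge\;\max\big(\eps^T\bs x,\,-\delta\|\eps\|\big)
\;\ge\;(\eps^T\bs x)_+-\delta\|\eps\|.
\]
Taking expectations and using~\eqref{eq:df}, we obtain
$\sigma\,\DF(\bs\mu^*,\sigma^2)\ge2c-c=c$.
\end{proof}

\section{Appendix B}

The limit below is the standard computation of the directional derivative of a
maximum, usually named after Danskin.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $h(\eps)=\max_{\bs x\in\Pi(\bs\mu)}\eps^T\bs x$. Lemma~\ref{lem} gives
$\eps^T\yh\ge h(\eps)$, and the lower bound follows from~\eqref{eq:df}.

For $\sigma\le1$ and a fixed $\bs x_0\in\M$, we have
$\|\yh\|\le2\|\bs\mu\|+2\|\eps\|+\|\bs x_0\|$. Fix $\eps$ and let $\sigma\to0$.
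Then $\yh$ stays bounded, and all of its cluster points lie in $\Pi(\bs\mu)$,
because $\M$ is closed and $\|\bs y-\yh\|=d(\bs y)\to d(\bs\mu)$. Hence
$\limsup\eps^T\yh\le h(\eps)$, and so $\eps^T\yh\to h(\eps)$. Since
$\E\|\eps\|^2<\infty$, the same bound on $\|\yh\|$ permits dominated
convergence in~\eqref{eq:df}, which gives the limit.

Finally, if $\Pi(\bs\mu)=\{\bs x\}$ then $w(\bs\mu)=\E[\eps^T\bs x]=0$. If
$\Pi(\bs\mu)$ contains distinct points $\bs x_1$ and $\bs x_2$, then
\[
w(\bs\mu)\ge\E\big[\max(\eps^T\bs x_1,\eps^T\bs x_2)\big]
=\tfrac12\E|\eps^T(\bs x_1-\bs x_2)|>0.\qedhere
\]
\end{proof}

\end{document}
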